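# Sharp Worst-Case Noise Thresholds for Manifold Learning with Sparse Regularised Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bistochastic affinity matrices are known to resist heteroskedastic noise with covariance $O(1/p)$ when the ambient dimension $p$ grows and all other parameters stay fixed. We determine how large $p$ must be when the sample size $N$ grows and the bandwidth $h$ shrinks. The data are uniform on a closed orientable manifold of dimension $d\ge2$. For quadratically regularised optimal transport with $Nh^{d+2}\gg\log N$, the Laplacian spectrum is consistent under all such noise if and only if $p\gg h^{-(2d+4)}$. It is consistent under all such noise of bounded norm if and only if $p\gg h^{-(d+4)}$. At this second threshold the limit can be the generator of a diffusion with jumps. Under an analogous bandwidth condition, we find both thresholds for every power regulariser between the quadratic and entropic ones. The quadratic regulariser has the lowest thresholds, and it is the only one whose first threshold does not depend on $N$. The gap to entropic regularisation is exponential: if $p=O(N^2)$, bounded noise can make the entropic spectrum inconsistent whenever $p\le e^{O(1/h^2)}$.

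## 1 Introduction

Measurements with thousands of coordinates often carry noise whose total size rivals the signal, although every single coordinate has a small variance. Such noise need not be spread evenly over the coordinates. A defective pixel, or a stray read of a rarely expressed gene after standardisation, puts much of the error of an observation in one place. Two unrelated observations that share this accident look alike.

Zhang, Mordant, Matsumoto and Schiebinger (2023) build neighbourhood graphs from quadratically regularised optimal transport (QOT). They prove robustness to noise under a covariance bound alone, a model that includes the accidents just described. Their guarantee has the same rate as the one known for entropic optimal transport (EOT), yet QOT does better in their experiments. They ask for a quantitative explanation of this advantage, and for an account of when their method breaks down.

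We address both questions in the worst case over their noise model. The rest of this section gives the setting and an overview. Section 2 states the thresholds, Section 3 constructs the examples that attain them, and Section 4 lists open questions. The longer proofs are in Appendix A.

### 1.1 Manifold learning: noise, affinity matrices and spectra

Let $\mathcal M\subset\mathbb R^r$ be a fixed smooth, closed, connected, orientable manifold of dimension $d\ge2$, with unit volume and Euclidean diameter $D$. We regard $\mathbb R^r$ as a subspace of $\mathbb R^p$. The points $x_1,\dots,x_N$ are independent and uniform on $\mathcal M$, and we observe $\tilde x_i=x_i+\eta_i$. Throughout, $N\to\infty$, $p=p_N\to\infty$ and $h=h_N\to0$.

The noise is **admissible** if, given the $x_i$, the $\eta_i$ are independent and centred, with covariance matrices satisfying $\|\Sigma_i\|_2\le\kappa/p$ for some constant $\kappa$. It is **bounded** if, in addition, $\|\eta_i\|\le R$ for some constant $R$. The noise laws may depend on $N$, but $\kappa$ and $R$ may not.

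#### 1.1.1 Bistochastic projections

Let $\mathcal K^\circ$ be the set of symmetric non-negative $N\times N$ matrices with zero diagonal and unit row sums. For a symmetric cost matrix $C$ and $q\in[0,1]$, set

$$
W_q(C)=\operatorname*{argmin}_{A\in\mathcal K^\circ}\ \langle A,C\rangle+\varepsilon\sum_{i\ne j}\Phi_q(A_{ij}),
$$

where $\Phi_q(w)=w^{2-q}/(2-q)$ for $q<1$ and $\Phi_1(w)=w\log w-w$. Up to a constant factor in $\varepsilon$, this is the family considered by Zhang et al. (2023), following Bao and Sakaue (2022). QOT is the case $q=0$ (Zass and Shashua, 2006; Lorenz et al., 2021), and EOT is the case $q=1$.

To compare the members at equal resolution, we parametrise $\varepsilon$ by the bandwidth:

$$
k=Nh^d,\qquad \varepsilon=h^2k^{1-q}.
$$

For $q<1$ put $m=1/(1-q)$ and $f(t)=[t]_+^m$. For $q=1$ put $f(t)=e^t$. By the optimality conditions, $W\in\mathcal K^\circ$ equals $W_q(C)$ exactly when some potential $v\in\mathbb R^N$ satisfies

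$$
W_{ij}=k^{-1}f(v_i+v_j-C_{ij}/h^2),\qquad i\ne j. \tag{1}
$$

From now on, $C_{ij}=\frac12\|x_i-x_j\|^2$, $\widetilde C_{ij}=\frac12\|\tilde x_i-\tilde x_j\|^2$ and $\widetilde W=W_q(\widetilde C)$. The potential absorbs the terms $\frac12\|\eta_i\|^2$, so that

$$
\widetilde W=W_q(C-E),\qquad E_{ij}=\langle\eta_i,\eta_j\rangle-\langle x_i-x_j,\eta_i-\eta_j\rangle\quad(i\ne j), \tag{2}
$$

with $E_{ii}=0$. For admissible noise, $\mathbb E E_{ij}^2=O(1/p)$.

#### 1.1.2 Laplacian spectra

Let $0=\lambda_1<\lambda_2\le\cdots$ be the eigenvalues of $-\Delta$ on $\mathcal M$, with orthonormal eigenfunctions $\phi_\ell$. For a symmetric non-negative matrix $A$, write $\lambda_\ell(A)$ for the $\ell$th smallest eigenvalue of $L_A=h^{-2}(\operatorname{diag}(A\mathbf 1)-A)$. Define constants $a$ and $\alpha$ by

$$
\int_{\mathbb R^d}f(2a-\|z\|^2/2)\,dz=1,\qquad \alpha=\frac12\int_{\mathbb R^d}z_1^2f(2a-\|z\|^2/2)\,dz .
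$$

We call $A$ **consistent** if $\lambda_\ell(A)\to\alpha\lambda_\ell$ in probability for every $\ell$. Its **eigenspaces converge** if, whenever $\lambda_\ell<\lambda_{\ell+1}$, the principal angles between the span of the first $\ell$ eigenvectors of $L_A$ and the span of the sampled $\phi_1,\dots,\phi_\ell$ tend to zero in probability.

#### 1.1.3 Existing robustness guarantees

Removing the diagonal to gain robustness goes back to El Karoui and Wu (2016). For fixed $N$ and $\varepsilon$, Landa et al. (2021) showed that admissible noise moves the EOT matrix by $O_P(p^{-1/2})$. Landa and Cheng (2023) let $N$ grow, assuming sub-Gaussian noise. Cheng and Landa (2024) proved pointwise convergence of an approximately bistochastic Laplacian as the bandwidth shrinks, assuming that all the noise inner products are uniformly small.

Spectral stability is known for fixed kernels when points move by less than the bandwidth (Ageev and Aizenbud, 2026; Divol, 2026). For QOT, González-Sanz and Nutz (2026) control the potentials under Lipschitz perturbations of the cost, with constants that depend on the regularisation. These results do not cover a vanishing bandwidth together with rare entries of $E$ of order one or larger.

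The closest result is the projection bound of Zhang et al. (2023). Keeping track of $N$ and $\varepsilon$ in their argument gives, for $q=0$,

$$
\|\widetilde W-W_0(C)\|_F\le\frac{\|E\|_F}{\varepsilon}=O_P\!\left(p^{-1/2}h^{-(d+2)}\right). \tag{3}
$$

The relevant eigenvalues of $I-\widetilde W$ have order $h^2$. Weyl's inequality and (3) therefore show that the noise is harmless when $p\gg h^{-(2d+8)}$.

### 1.2 Contributions: from perturbation bounds to sharp thresholds

Our contributions are as follows.

- We lower the exponent $2d+8$ to $2d+4$, and to $d+4$ for bounded noise, and show that neither can be lowered further.
- We find the corresponding thresholds for every $q<1$, together with much larger lower bounds for EOT.
- We exhibit the two ways in which consistency fails: clusters detach, or the limit operator acquires a nonlocal term.

#### 1.2.1 Sketch of the theoretical results

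The table shows the quantity that $p$ must dominate. The first two rows are necessary and sufficient conditions, provided $Nh^{d+2m}\gg\log N$. The last row gives necessary conditions, for every constant $K$.

| | all admissible noise | all bounded noise |
|---|---|---|
| QOT, $q=0$ | $h^{-(2d+4)}$ | $h^{-(d+4)}$ |
| $0<q<1$ | $N^{2q}h^{-4-2d(1-q)}$ | $h^{-d-2-2/(1-q)}$ |
| EOT, $q=1$ | $N^2/\log^2N$ | $\min\{N^2,e^{K/h^2}\}$ |

The exponents have a simple heuristic explanation. Under bounded noise, a fraction $1/p$ of the pairs may have $E_{ij}$ of order one. By (1), each such pair receives weight of order $h^{-2m}/k$. Every row then sends mass of order $1/(ph^{d+2m})$ across the manifold, and this competes with the spectral scale $h^2$.

Without a bound on the noise, a single pair can carry all of $\|E\|_F\approx N/\sqrt p$. It leaves the graph once this size exceeds $\varepsilon$. This resembles the role of the largest entry in a heavy-tailed random matrix (Soshnikov, 2004).

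The main work is to prove that nothing else goes wrong, although the noise shifts all the potentials through the row constraints.

## 2 Theoretical contributions

For $q<1$ we work under the following condition.

**Assumption 1.** $Nh^{d+2m}/\log N\to\infty$.

Since $Nh^{d+2m}=kh^{2m}=\varepsilon^m$, it implies $\varepsilon\to\infty$. For QOT it is, up to the logarithm, the condition of the pointwise convergence theorem of Zhang et al. (2023), rewritten for unit row sums. That theorem concerns an approximation of the plan with constant potentials. All our statements concern the exact optimiser.

### 2.1 Thresholds for the sparse projections

**Theorem 1 (Admissible noise).** *Let $0\le q<1$ and let Assumption 1 hold. Then $\widetilde W$ is consistent for every admissible noise if and only if*

$$
p\,\varepsilon^2/N^2\to\infty .
$$

*In that case its eigenspaces converge. If $p=O(N^2/\varepsilon^2)$, some admissible noise disconnects the graph of $\widetilde W$ with probability at least $0.9$ for all large $N$.*

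**Theorem 2 (Bounded noise).** *Let $0\le q<1$ and let Assumption 1 hold. Then $\widetilde W$ is consistent for every bounded noise if and only if*

$$
p\,h^{d+2m+2}\to\infty .
$$

*In that case its eigenspaces converge. Otherwise, there is a bounded noise for which no rescaling of the Laplacian makes all its eigenvalues converge to those of $-\Delta$.*

In the counterexamples, $\kappa$ and $R$ depend on $\mathcal M$, on $q$ and on the constant with which the condition fails.

### 2.2 Comparison with the entropic projection

**Theorem 3.** *Let $q=1$, with no restriction on how fast $h\to0$. In each case below there is a noise of the stated kind such that $\lambda_2(\widetilde W)\le3h$ with probability at least $0.9$ for all large $N$:*

*(a) bounded noise, if $p=O(N^2)$ and $h^2\log p=O(1)$;*

*(b) admissible noise, if $p=O(N^2/\log^2N)$.*

*In particular, $\widetilde W$ is not consistent for this noise.*

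**Corollary 4.** *Let $p\asymp N$. QOT is consistent under all bounded noise if $h\gg N^{-1/(d+4)}$, and under all admissible noise if $h\gg N^{-1/(2d+4)}$. EOT is inconsistent under some bounded noise if $h=O((\log N)^{-1/2})$, and under some admissible noise for every $h\to0$.*

This follows directly from the three theorems, since $h\gg N^{-1/(d+4)}$ implies Assumption 1 for $q=0$.

### 2.3 Stability of the exact plan

The positive statements rest on one criterion, which does not require independence. Let $q<1$ and let $E$ be any symmetric matrix with zero diagonal. Write $c_{ij}=C_{ij}/h^2$ and $e_{ij}=E_{ij}/h^2$.

Choose $\delta=\delta_N\to0$, and split the indices into a good set $G$ and a bad set $B$ with $|B|=o(k)$. A pair is **corrupted** if $|e_{ij}|>\delta(1+c_{ij})$. It is **irregular** if it is corrupted or meets $B$, and regular otherwise. Put $\hat e_{ij}=|e_{ij}|$ for corrupted pairs and $\hat e_{ij}=0$ for the others. Finally, set

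$$
\beta_i=\frac{\mathbf 1\{i\in B\}}{k}\sum_{j:\,c_{ij}\le a}|e_{ij}|,\qquad Z_{ij}=1+\beta_i+\beta_j+\hat e_{ij}.
$$

We consider three conditions, each understood in probability:

$$
\max_{i\in G}\sum_{j:\,\{i,j\}\text{ irregular}}Z_{ij}^m=o(k), \tag{H1}
$$

$$
\sum_{i,j\in B}Z_{ij}^{2m}=o(k^2), \tag{H2}
$$

$$
\sum_{i,j}\hat e_{ij}^{\,m+1}=o(Nk). \tag{H3}
$$

**Lemma 5 (Potentials).** *Under Assumption 1 and (H1), $W_q(C-E)$ has a potential with $\max_{i\in G}|v_i-a|\to0$ in probability. Moreover, for some constant $K$, with probability tending to one, $v_i\le K(1+\beta_i)$ for all $i$.*

**Proposition 6 (Spectrum).** *Under Assumption 1 and (H1)–(H3), $W_q(C-E)$ is consistent and its eigenspaces converge.*

**Corollary 7.** *Under Assumption 1, the conclusions of Proposition 6 hold whenever $\|E\|_F=o_P(\varepsilon)$, even if $E$ is chosen adversarially after seeing the sample.*

For QOT, the route through (3) and Weyl's inequality requires $\|E\|_F=o_P(\varepsilon h^2)$. Corollary 7 removes the factor $h^2$. It is sharp, because lowering the cost of one pair by $12\varepsilon$ disconnects the graph (Lemma 8 below).

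## 3 Results for spike noise

All the lower bounds use one family of noise laws. Take $n\le p-r$ orthonormal vectors $\mathbf b_1,\dots,\mathbf b_n$ orthogonal to $\mathbb R^r$, and put $\mathbf b_0=0$. Fix an amplitude $\sigma$ and a probability $\pi\le1/n$. Independently of the sample, draw independent labels $\xi_i$ that equal each of $1,\dots,n$ with probability $\pi$, and equal $0$ otherwise. Set

$$
\eta_i=\sigma\Big(\mathbf b_{\xi_i}-\pi\sum_{s=1}^n\mathbf b_s\Big).
$$

This noise is centred, with $\|\Sigma_i\|_2\le\sigma^2\pi$ and $\|\eta_i\|\le2\sigma$. It is therefore admissible when $\sigma^2\pi p=O(1)$.

Two distinct points **collide** if they carry the same non-zero label. Let $\chi_{ij}$ be the indicator of this event. After the potential absorbs the terms that depend on one index only,

$$
\widetilde W=W_q(C-\sigma^2\chi).
$$

### 3.1 Application: detached clusters

**Lemma 8.** *Let $q\in[0,1]$, let $\sigma^2\ge5D^2$ and let $N$ be large. Suppose that at most $N/4$ points take part in collisions. Let $S$ be the set of points with a given non-zero label, and suppose that*

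$$
|S|\ge2,\qquad |S|\,f\big(\sigma^2/(4h^2)\big)>4k. \tag{4}
$$

*If $q<1$, no edge leaves $S$. If $q=1$, the total weight leaving $S$ is at most $2h^3|S|$, and $\lambda_2(\widetilde W)\le3h$.*

We apply the lemma to two choices of parameters.

*A few pairs.* Suppose $\sigma^2\ge5D^2$ and $p=O(N^2/\sigma^4)$. Take

$$
n=\lfloor\min(p/2,N^2/100)\rfloor,\qquad \pi=10/(N\sqrt n).
$$

Then $n\pi\le1$ and $n\asymp p$. Hence $\sigma^2\pi p\asymp\sigma^2\sqrt p/N=O(1)$, and the noise is admissible.

The number $Y$ of colliding pairs satisfies $\mathbb EY\to50$ and $\operatorname{Var}Y\le\mathbb EY+N^3n\pi^3=50+o(1)$. By Chebyshev's inequality, $1\le Y\le100$ with probability at least $0.9$ for large $N$.

*One cluster.* Suppose $p\le N$ and $\sigma=O(1)$. Take $n=1$ and $\pi=100/p$. This noise is bounded. For large $N$, Chebyshev's inequality gives $50N/p\le|S|\le150N/p\le N/4$ with probability at least $0.96$.

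**Proof of necessity in Theorem 1.** If $p=O(N^2/\varepsilon^2)$, use the first construction with $\sigma^2=12\varepsilon$. Then $f(\sigma^2/(4h^2))=3^mk$, so (4) holds for any colliding class.

If $p\varepsilon^2/N^2$ merely fails to diverge, do this along a subsequence on which it is bounded, and use zero noise elsewhere. ∎

**Proof of Theorem 3.** For (b), use the first construction with $\sigma^2=5D^2+4h^2\log(3N)$, which is $O(\log N)$. Then $f(\sigma^2/(4h^2))\ge3N$, so (4) holds.

For (a) with $p>N$, the same $\sigma$ is bounded and the same construction applies. For (a) with $p\le N$, use the second construction with $\sigma^2=5D^2+4h^2\log p$. The left side of the second inequality in (4) is then at least $50N$. ∎

### 3.2 Application: short circuits

When each point takes part in few collisions, no cluster detaches. The collisions instead form a second graph of long edges.

**Proposition 9.** *Let $q<1$, let Assumption 1 hold and fix $\sigma\ge D$. Suppose that*

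$$
\pi=o(h^{d+2m}),\qquad n\pi^2/h^{d+2m+2}\to\theta\in(0,\infty).
$$

*Then $\lambda_\ell(\widetilde W)$ converges in probability to the $\ell$th eigenvalue $\nu_\ell$ of the operator*

$$
\phi\mapsto-\alpha\Delta\phi+\theta\int_{\mathcal M}J(\cdot,y)\big(\phi(\cdot)-\phi(y)\big)\,dy,\qquad J(x,y)=\big(\sigma^2-\tfrac12\|x-y\|^2\big)^m .
$$

The negative of this operator generates a Brownian motion on $\mathcal M$ that also jumps across the manifold.

**Proof of necessity in Theorem 2.** Pass to a subsequence on which $ph^{d+2m+2}$ is bounded and $ph^{d+2m}$ is either bounded or divergent. Use zero noise off this subsequence.

Suppose $ph^{d+2m}$ is bounded. Then $p\le N$ eventually, by Assumption 1. The second construction gives

$$
|S|f\big(\sigma^2/(4h^2)\big)\ge\frac{50k(\sigma^2/4)^m}{ph^{d+2m}},
$$

which exceeds $4k$ for a large fixed $\sigma$. Thus $\lambda_2(\widetilde W)=0$ with probability at least $0.9$.

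Suppose instead that $ph^{d+2m}\to\infty$. Take

$$
\sigma=D,\qquad n=\lfloor\min(p/2,h^{-(d+2m+2)})\rfloor,\qquad \pi=(h^{d+2m+2}/n)^{1/2}.
$$

Then $n\asymp p$ and $\pi\le1/n=o(h^{d+2m})$. The noise is bounded, and Proposition 9 applies with $\theta=1$. The min-max principle gives

$$
\nu_2\ge\alpha\lambda_2+\min J>\alpha\lambda_2,\qquad \alpha\lambda_\ell\le\nu_\ell\le\alpha\lambda_\ell+2\max J .
$$

So $\nu_\ell/(\alpha\lambda_\ell)$ exceeds one at $\ell=2$ and tends to one as $\ell\to\infty$. The two spectra are not proportional. ∎

**Remark 10 (The Frobenius bound is attained).** Let $q=0$ and let Assumption 1 hold, with $ph^{d+2}\to\infty$ and $p=o(N^2)$. Take $\sigma=D$, $n=\lfloor p/2\rfloor$ and $\pi=1/n$. Step 1 in the proof of Proposition 9 shows that colliding pairs have weight of order $1/\varepsilon$.

The $\chi_{ij}$ are pairwise independent, so the number of these pairs has order $N^2/p$. By Lemma 5, the clean plan is supported on $\{c_{ij}\le3a\}$, and only a fraction $O_P(h^d)$ of the colliding pairs lie there. The left side of (3) therefore has exact order $N/(\varepsilon\sqrt p)$. The gain in Theorems 1 and 2 could not have come from improving (3).

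## 4 Conclusion and open questions

In the noise model of Zhang et al. (2023), and under Assumption 1, QOT needs an ambient dimension polynomial in $1/h$, with exactly known exponents. Every other member of their family needs more. The advantage comes from the linear growth of $f$, which limits the weight that one accidental coincidence can attract.

These thresholds are worst-case statements. Gaussian noise may need fewer dimensions, and we do not claim that spikes explain any particular experiment. The lower bounds also concern these affinity matrices applied to the raw observations. Projecting onto $\mathbb R^r$ first, if it were known, would remove our examples.

We leave open the thresholds for non-uniform sampling and for noise bounds $R$ that grow with $N$, as well as matching sufficient conditions for EOT. The exponent $d+2m+2$ also suggests studying regularisers that grow faster than quadratically, for which $m<1$. Our proofs use the convexity of $f$ and do not cover them.

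## Appendix A. Supplementary theory

We write $K$ for constants independent of $N$, and $\lesssim$ for inequality up to such a constant. Limits are in probability. When finitely many quantities are $o(1)$, we work on events of probability tending to one on which a deterministic null sequence bounds them all.

Functions are identified with their sampled values. Let $\langle g,g'\rangle_N=N^{-1}\sum_i g_ig'_i$, with norm $\|\cdot\|_N$, and let

$$
\mathcal E_A(g)=\langle g,L_Ag\rangle_N=\frac1{2Nh^2}\sum_{i,j}A_{ij}(g_i-g_j)^2 .
$$

The associated bilinear form is $\mathcal E_A(g,g')$.

### A.1 The reference graph

Let $q<1$, so that $a>0$. Put $\overline W_{ij}=k^{-1}f(2a-c_{ij})$ for $i\ne j$, and $\overline W_{ii}=0$. Since $k/\log N\to\infty$, the following standard facts hold.

- **(G1)** For each fixed $b>0$, every Euclidean ball of radius $bh$ centred on $\mathcal M$ contains between $k/K$ and $Kk$ sample points.
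- **(G2)** $\max_i|\sum_j\overline W_{ij}-1|\to0$.
- **(G3)** For smooth $\phi,\psi$, we have $\langle\phi,\psi\rangle_N\to\int\phi\psi$ and $\mathcal E_{\overline W}(\phi,\psi)\to\alpha\int\nabla\phi\cdot\nabla\psi$.
- **(G4)** $\overline W$ is consistent.

For the first three, the expectations are computed in normal coordinates. Bernstein's inequality gives (G1), by a union bound over a net, and (G2), by a union bound over $i$. The variances in (G3) are $O(1/N)$.

Fact (G4) comes from Calder and García Trillos (2022, Theorem 2.4(1)). In our setting their theorem implies the following. Let $\vartheta$ be a non-increasing Lipschitz profile with support $[0,1]$, and let $b\to0$ with $Nb^d/\log N\to\infty$. Then the $\ell$th eigenvalue of the graph Laplacian with weights $\vartheta(\|x_i-x_j\|/b)/(Nb^{d+2})$ converges in probability to $\frac12\lambda_\ell\int z_1^2\vartheta(\|z\|)\,dz$. We take $b=2\sqrt a\,h$ and $\vartheta(s)=f(2a-2as^2)$. This is our only use of orientability and of $d\ge2$.

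**Eigenspaces.** If $A$ is consistent and satisfies (G3) in place of $\overline W$, its eigenspaces converge. Indeed, let $P$ project onto the sampled $\phi_1,\dots,\phi_\ell$, and let $P'$ project onto the first $\ell$ eigenvectors of $L_A$. Expanding in the eigenbasis of $L_A$ gives

$$
\tfrac12\big(\lambda_{\ell+1}(A)-\lambda_\ell(A)\big)\|P-P'\|_F^2\le\operatorname{tr}(PL_A)-\operatorname{tr}(P'L_A).
$$

Both traces tend to $\alpha(\lambda_1+\dots+\lambda_\ell)$.

**A local inequality.** Let $|B|=o(k)$. For $g\in\mathbb R^N$, put $Q_i=\sum_{l\in G}\overline W_{il}(g_i-g_l)^2$. Then

$$
(g_i-g_j)^2\lesssim Q_i+Q_j\qquad\text{for all }i,j\in G\text{ with }c_{ij}\le3a. \tag{5}
$$

To see this, consider the indices $l\in G\setminus\{i,j\}$ with $x_l$ within $0.1\sqrt a\,h$ of the geodesic midpoint of $x_i$ and $x_j$. By (G1) there are at least $k/K$ of them. Since $\sqrt6/2+0.1<\sqrt2$, they satisfy $c_{il},c_{jl}\le a$, and hence $\overline W_{il},\overline W_{jl}\ge f(a)/k$. Averaging $(g_i-g_j)^2\le2(g_i-g_l)^2+2(g_j-g_l)^2$ over these $l$ proves (5).

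### A.2 Proofs of the stability results

**Proof of Lemma 5.** Let $\gamma\to0$ be a positive sequence that bounds $\delta$, the error in (G2), and $k^{-1}$ times the left side of (H1). Put $\rho=\sqrt\gamma$. For $v\in\mathbb R^N$, define

$$
t_{ij}=v_i+v_j-c_{ij}+e_{ij},\qquad s_i=\frac1k\sum_{j\ne i}f(t_{ij}),
$$

$$
\Psi(v)=2\sum_iv_i-\frac1{k(m+1)}\sum_{i\ne j}[t_{ij}]_+^{m+1}.
$$

Maximise $\Psi$ subject to $|v_i-a|\le\rho$ for $i\in G$, leaving the coordinates in $B$ free. A maximiser exists, because the terms joining $B$ to one fixed good index force $\Psi\to-\infty$ as $\|v_B\|\to\infty$.

Write $w_i=v_i-a$. Since $\partial_i\Psi=2(1-s_i)$, the maximiser has $s_i=1$ on $B$. On $G$ it satisfies

$$
w_i>-\rho\ \Rightarrow\ s_i\le1,\qquad w_i<\rho\ \Rightarrow\ s_i\ge1. \tag{6}
$$

We show that no constraint is active.

*Step 1: Bad indices.* For $i\in B$, let $n_i$ count the $j\in G$ with $c_{ij}\le a$. Then $n_i\asymp k$, and $t_{ij}\ge v_i-\rho-|e_{ij}|$ for these $j$. Jensen's inequality gives

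$$
1=s_i\ge\frac{n_i}k f\Big(v_i-\rho-\frac{k\beta_i}{n_i}\Big).
$$

Hence $v_i\le K(1+\beta_i)$. Since $e_{ij}\le\hat e_{ij}+\delta(1+c_{ij})$, every pair satisfies

$$
t_{ij}\le KZ_{ij}-c_{ij}/2. \tag{7}
$$

Regular pairs satisfy the sharper bound

$$
|t_{ij}-(2a-c_{ij}+w_i+w_j)|\le\delta(1+c_{ij}). \tag{8}
$$

In particular, a regular pair with $c_{ij}>3a$ has $t_{ij}<0$.

*Step 2: Good rows.* Fix $i\in G$. At most $\gamma k$ pairs containing $i$ are irregular, and by (7) they contribute $O(\gamma)$ to $s_i$. Thus (8) and (G1) give

$$
s_i=\frac1k\sum_{j\in G\setminus\{i\}}f(2a-c_{ij}+w_i+w_j)+O(\gamma).
$$

By (G2), the same expression with $w=0$ equals $1+O(\gamma)$. Subtracting,

$$
s_i-1=\frac1k\sum_{j\in G\setminus\{i\}}b_{ij}(w_i+w_j)+O(\gamma), \tag{9}
$$

where $b_{ij}=\int_0^1f'(2a-c_{ij}+u(w_i+w_j))\,du$. These coefficients satisfy $0\le b_{ij}\le K\mathbf 1\{c_{ij}\le3a\}$. They also satisfy $b_{ij}\ge f'(a/2)>0$ when $c_{ij}\le a$.

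*Step 3: A maximum principle.* Suppose that $w_i=\rho$ for some $i\in G$. Then $s_i\le1$, and every summand in (9) is non-negative. Hence $\rho+w_j$ has average $O(\gamma)$ over the set

$$
U=\{j\in G\setminus\{i\}:c_{ij}\le a/4\},
$$

whose size has order $k$. By Markov's inequality, $w_j\le-\rho+K\gamma$ on a subset $U'$ containing at least half of $U$.

Pick $j\in U'$. Then $w_j+w_l\le K\gamma$ for all $l\in G$. For $l\in U'\setminus\{j\}$ we have both $c_{jl}\le a$ and $w_j+w_l\le-\rho$. Applying (9) to row $j$ gives

$$
s_j-1\le-\rho/K+O(\gamma)<0 .
$$

Since $w_j<\rho$, this contradicts (6). Reversing all signs excludes $w_i=-\rho$.

Every $s_i$ therefore equals one. By (1), $v$ is a potential of $W_q(C-E)$. ∎

**Proof of Proposition 6.** Write $W=W_q(C-E)$. By (7), $W_{ij}\lesssim Z_{ij}^m/k$. Together with (8), (H1) and (H2), this gives

$$
\max_{i\in G}\sum_{j:\,\{i,j\}\text{ irregular}}W_{ij}\to0,\qquad \max_{i\in G}\sum_j|W_{ij}-\overline W_{ij}|\to0,\qquad \|W_{BB}\|_F\to0. \tag{10}
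$$

We compare eigenvalues through the min-max principle and an interpolation map, in the manner of Burago et al. (2014).

*Step 1: Upper bound.* We claim that

$$
\sum_{i,j}|W_{ij}-\overline W_{ij}|\,c_{ij}=o(N). \tag{11}
$$

Pairs with $c_{ij}\le3a$ contribute $o(N)+O(|B|)$, by (10). Any other contributing pair is irregular, has $\overline W_{ij}=0$, and has $c_{ij}\lesssim Z_{ij}$ by (7).

Among these, the pairs with $\hat e_{ij}\le1+\beta_i+\beta_j$ contribute at most a constant times

$$
\sum_{\text{irregular}}W_{ij}+\sum_i\beta_i=o(N).
$$

Here we used (10), the unit row sums, and the bound $\sum_i\beta_i=o(k)$ contained in (H1). The remaining pairs contribute at most $Kk^{-1}\sum\hat e_{ij}^{\,m+1}$, which is $o(N)$ by (H3). This proves (11).

A smooth $\phi$ satisfies $(\phi(x_i)-\phi(x_j))^2\lesssim h^2c_{ij}$. So $W$ satisfies (G3), and the min-max principle gives $\lambda_\ell(W)\le\alpha\lambda_\ell+o(1)$.

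*Step 2: Interpolation over the bad set.* The estimates in this step are uniform in $g\in\mathbb R^N$. Let $Q=\sum_{i\in G}Q_i$. By (5) and (10),

$$
2Nh^2\mathcal E_W(g)\ge Q-\sum_{i,j\in G}[\overline W_{ij}-W_{ij}]_+(g_i-g_j)^2\ge(1-o(1))Q.
$$

Define $(Tg)_i=g_i$ for $i\in G$. For $i\in B$, let $(Tg)_i$ be the average of $g$ over the good points within $0.2\sqrt a\,h$ of $x_i$. Let $Q'_i$ be the result of applying the same operation to $(Q_l)_{l\in G}$. By (G1),

$$
\sum_{i\in B}Q'_i\lesssim|B|Q/k=o(Q).
$$

If $\overline W_{ij}>0$, the points used in the two averages are within $2.4\sqrt a\,h<\sqrt{6a}\,h$ of each other. Jensen's inequality and (5) then give $((Tg)_i-(Tg)_j)^2\lesssim Q'_i+Q'_j$. The pairs meeting $B$ thus contribute to $2Nh^2\mathcal E_{\overline W}(Tg)$ at most a constant times

$$
\sum_{i\in B}Q'_i+\frac{|B|}k\sum_jQ'_j=o(Q).
$$

The other pairs contribute exactly $Q$. Consequently,

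$$
\mathcal E_{\overline W}(Tg)\le(1+o(1))\,\mathcal E_W(g). \tag{12}
$$

*Step 3: No localisation on the bad set.* Decompose

$$
g_B=((I-W)g)_B+W_{BB}\,g_B+W_{BG}\,g_G .
$$

Since $0\preceq I-W\preceq2I$, we have $\|(I-W)g\|_N^2\le2h^2\mathcal E_W(g)$. The block $W_{BG}$ has row sums at most one and column sums $o(1)$, so its operator norm tends to zero. The same holds for $W_{BB}$, by (10). Therefore

$$
\|g\mathbf 1_B\|_N\le h\sqrt{2\mathcal E_W(g)}+o(1)\|g\|_N .
$$

By Step 1, it follows that $\|Tg\|_N\ge(1-o(1))\|g\|_N$ on the span of the first $\ell$ eigenvectors of $L_W$. Now (12) and the min-max principle give $\lambda_\ell(\overline W)\le(1+o(1))\lambda_\ell(W)$. Consistency follows from (G4), and convergence of the eigenspaces from Section A.1. ∎

**Proof of Corollary 7.** Since $\varepsilon/h^2=k^{1/m}$, we may assume $\|e\|_F^2\le\zeta k^{2/m}$ with $\zeta\to0$. Take

$$
\delta=\zeta^{1/8},\qquad B=\Big\{i:\sum_je_{ij}^2>\zeta^{1/2}k\Big\}.
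$$

Then $|B|\le\zeta^{1/2}k^{2/m-1}=o(k)$. By the Cauchy–Schwarz inequality and (G1), $\sum_i\beta_i^2\lesssim\zeta k^{2/m-1}$. A good row has at most $\zeta^{1/4}k$ corrupted entries.

If $m\ge2$, then $B$ is eventually empty and $\sum_j|e_{ij}|^m\le\|e\|_F^m=o(k)$. If $m<2$, then $Z_{ij}^m\le Z_{ij}^2\lesssim1+\beta_j^2+e_{ij}^2$ for $i\in G$. In either case (H1) follows.

The sum in (H2) is at most a constant times

$$
|B|^2+|B|\Big(\sum_i\beta_i^2\Big)^m+\|e\|_F^{2m}=o(k^2).
$$

The sum in (H3) is at most $\|e\|_F^{m+1}=o(k^{1+1/m})=o(Nk)$. Proposition 6 applies. ∎

### A.3 Sufficiency of the thresholds

**Proof of sufficiency in Theorem 1.** By (2), $\mathbb E\|E\|_F^2\lesssim N^2/p=o(\varepsilon^2)$. Apply Corollary 7. ∎

**Proof of sufficiency in Theorem 2.** Let $\Pi$ be the orthogonal projection onto $\mathbb R^r$, and put

$$
\zeta=\frac1{ph^{d+2m+2}},\qquad \delta=\zeta^{1/4},\qquad B=\{i:\|\Pi\eta_i\|>\delta h/4\}.
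$$

*Step 1: The bad set.* Markov's inequality gives

$$
\mathbb E|B|\lesssim\frac N{p\delta^2h^2}=\zeta^{1/2}kh^{2m}.
$$

Since the noise is bounded, $|e_{ij}|$, $\beta_i$ and $Z_{ij}$ are all $O(h^{-2})$. This proves (H2). It also shows that the indices $j\in B$ contribute $o(k)$ to (H1).

*Step 2: Corrupted pairs of good points.* For $i,j\in G$,

$$
h^{-2}|\langle x_i-x_j,\eta_i-\eta_j\rangle|\le\frac\delta2\sqrt{2c_{ij}}\le\frac\delta2(1+c_{ij}).
$$

Put $y_{ij}=|\langle\eta_i,\eta_j\rangle|/h^2$. If the pair is corrupted, then $y_{ij}\ge|e_{ij}|/2>\delta/2$. Hence

$$
Z_{ij}^m\le Y_{ij}:=(1+2y_{ij})^m\mathbf 1\{y_{ij}>\delta/2\}.
$$

Define $Y_{ij}$ by this formula for all $j\ne i$. Given the clean sample and $\eta_i$, these variables are independent, and

$$
Y_{ij}\lesssim h^{-2m},\qquad Y_{ij}\lesssim h^{2-2m}\delta^{-2}y_{ij}^2 .
$$

The conditional mean of $y_{ij}^2$ is at most $\kappa R^2/(ph^4)$. So $\sum_jY_{ij}$ has conditional mean $O(\zeta^{1/2}k)$. Bernstein's inequality and a union bound give

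$$
\max_i\sum_{j\ne i}Y_{ij}\lesssim\zeta^{1/2}k+h^{-2m}\log N,
$$

which is $o(k)$ by Assumption 1. This completes (H1).

*Step 3: Long edges.* Since $\hat e_{ij}^{\,m+1}\lesssim h^{2-2m}e_{ij}^2$, the sum in (H3) has expectation at most

$$
KN^2h^{2-2m}/(ph^4)=K\zeta Nk .
$$

Proposition 6 applies. ∎

### A.4 Proofs for spike noise

**Proof of Lemma 8.** Put $\Lambda=\sigma^2/h^2$ and $\Gamma=D^2/(2h^2)$. By (1),

$$
\widetilde W_{ij}=k^{-1}f(t_{ij}),\qquad t_{ij}=v_i+v_j-c_{ij}+\Lambda\chi_{ij},\qquad 0\le c_{ij}\le\Gamma .
$$

If $q<1$, set $\tau=\omega=0$. If $q=1$, set $\tau=(d+3)\log(1/h)$ and $\omega=h^3$. Call an entry **faint** if $t_{ij}\le-\tau$. In both cases the faint entries of a row have total weight at most $\omega$.

*Step 1: An upper bound on all potentials.* Let $V$ be the set of points that take part in no collision. The total weight in $V\times V$ is at least $|V|-|V^c|\ge N/2$. Each entry there that is not faint has an endpoint in $H=\{i\in V:v_i>-\tau/2\}$. Thus $2|H|\ge N/2-\omega N$, and $|H|-1\ge N/5$ for large $N$.

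For any $l$, summing row $l$ over $H\setminus\{l\}$ gives

$$
f(v_l-\tau/2-\Gamma)\le5k/N=5h^d<f(1).
$$

So $v_l\le\Gamma+\tau/2+1$. Put $\Gamma'=\Gamma+2\tau+1$. If an entry from $i\in S$ to $S^c$ is not faint, then $v_i>-\Gamma'$. Since $h^2\Gamma'\to D^2/2$ and $\sigma^2\ge5D^2$, we also have $\Gamma'\le\Lambda/8$ for large $N$.

*Step 2: Counting inside the cluster.* Let $F$ be the total weight leaving $S$. Put

$$
S_+=\{i\in S:v_i>-(\Lambda+\tau)/2\},\qquad S_-=S\setminus S_+ .
$$

Every entry from $S_-$ to $S_-\cup S^c$ is faint. Therefore $S_+$ sends weight at least $(1-\omega)|S_-|$ to $S_-$, and at least $F-\omega|S_-|$ to $S^c$. It follows that

$$
|S_+|\ge|S_-|+F-2\omega|S| .
$$

Suppose that $F>2\omega|S|$. Then $|S_+|>|S_-|$, so $|S_+|-1\ge(|S|-1)/2\ge|S|/4$. Moreover, some entry leaving $S$ is not faint, so some $i\in S$ has $v_i>-\Gamma'$. For every $j\in S_+\setminus\{i\}$,

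$$
t_{ij}\ge\Lambda/2-\Gamma'-\Gamma-\tau/2\ge\Lambda/2-2\Gamma'\ge\Lambda/4 .
$$

By (4), row $i$ then sums to more than one, which is impossible.

Hence $F\le2\omega|S|$. For $q=1$, the test vector $\mathbf 1_S-|S|/N$ gives

$$
\lambda_2(\widetilde W)\le\frac F{h^2|S|(1-|S|/N)}\le3h. \qquad ∎
$$

**Proof of Proposition 9.**

*Step 1: Splitting the plan.* Use Lemma 5 with $E=\sigma^2\chi$, $B=\emptyset$ and $\delta=h$. By Bernstein's inequality, each point collides with at most $2N\pi+O(\log N)=o(kh^{2m})$ others. Only colliding pairs can be corrupted, and $Z_{ij}\lesssim h^{-2}$. So (H1) holds, and $v_i=a+o(1)$ uniformly.

On colliding pairs it follows that $\widetilde W_{ij}=(1+o(1))A_{ij}$, where

$$
A_{ij}=\frac{\chi_{ij}J(x_i,x_j)}{kh^{2m}} .
$$

The rest of $\widetilde W$ is supported on $\{c_{ij}\le3a\}$. Each of its rows differs from that of $\overline W$ by $o(1)$ in $\ell^1$, uniformly. Hence (5) gives, uniformly in $g$,

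$$
\mathcal E_{\widetilde W}(g)=(1+o(1))\big(\mathcal E_{\overline W}(g)+\mathcal E_A(g)\big). \tag{13}
$$

*Step 2: Averaging the long edges.* Let $\bar A$ be the expectation of $A$ given the clean sample. Then

$$
\mathcal E_{\bar A}(g)=\frac{\theta+o(1)}{2N^2}\sum_{i,j}J(x_i,x_j)(g_i-g_j)^2\lesssim\|g\|_N^2 . \tag{14}
$$

We claim that for each smooth $\phi$,

$$
\sup\big\{|\mathcal E_A(\phi,g)-\mathcal E_{\bar A}(\phi,g)|:\ \|g\|_N^2+\mathcal E_{\overline W}(g)\le1\big\}\to0. \tag{15}
$$

The difference equals $\langle z,g\rangle_N$, where

$$
z_i=\frac1{kh^{2m+2}}\sum_{j\ne i}(\chi_{ij}-n\pi^2)\,J(x_i,x_j)\big(\phi(x_i)-\phi(x_j)\big).
$$

Each $\chi_{ij}$ has variance at most $n\pi^2$. Two indicators sharing one index have covariance in $[0,n\pi^3]$, and indicators of disjoint pairs are independent. For any $u\in\mathbb R^N$ depending only on the clean sample $x$, we therefore have

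$$
\mathbb E\big[(u^\top z)^2\mid x\big]\lesssim\frac{Nn\pi^2(1+N\pi)}{(kh^{2m+2})^2}\|u\|^2\lesssim\frac{1+N\pi}{kh^{2m+2}}\|u\|^2=o(h^{-2})\|u\|^2. \tag{16}
$$

Let $\overline P$ be $\overline W$ with its rows normalised to sum to one. Jensen's inequality gives $\|g-\overline Pg\|_N^2\lesssim h^2\mathcal E_{\overline W}(g)$. The supremum in (15) is thus at most $Kh\|z\|_N+\|\overline P^\top z\|_N$.

The first term tends to zero by (16) applied to coordinate vectors. The columns of $\overline P$ have squared norm $O(1/k)$, so the square of the second term has conditional mean $o(1/(kh^2))$. This is $o(1)$ by Assumption 1, and (15) follows.

*Step 3: Eigenvalues.* The limit operator has quadratic form

$$
\mathcal Q(\phi)=\alpha\int\|\nabla\phi\|^2+\frac\theta2\iint J(x,y)\big(\phi(x)-\phi(y)\big)^2\,dx\,dy .
$$

By (G3), (13)–(15) and the law of large numbers, $\mathcal E_{\widetilde W}(\phi)\to\mathcal Q(\phi)$ for smooth $\phi$. Smooth functions are dense in $H^1(\mathcal M)$, so $\lambda_\ell(\widetilde W)\le\nu_\ell+o(1)$.

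For the lower bound, fix $M$ with $\lambda_M<\lambda_{M+1}$. Let $g$ range over the span of the first $\ell$ eigenvectors of $L_{\widetilde W}$, with $\|g\|_N=1$. By (13), $\mathcal E_{\overline W}(g)\le\nu_\ell+1$. Put

$$
\phi_g=\sum_{s\le M}\langle g,\phi_s\rangle_N\,\phi_s .
$$

The eigenvalues and eigenspaces of $L_{\overline W}$ converge. Hence $\phi_g$ is within $o(1)$ of the projection of $g$ onto the first $M$ eigenvectors of $L_{\overline W}$, and uniformly in $g$,

$$
\mathcal E_{\overline W}(g)\ge\alpha\int\|\nabla\phi_g\|^2-o(1),\qquad \|g-\phi_g\|_N^2\le\frac K{\lambda_{M+1}}+o(1),\qquad \int\phi_g^2\ge1-\frac K{\lambda_{M+1}}-o(1).
$$

Here $K$ does not depend on $M$.

The functions $\phi_g$ stay in a bounded subset of a fixed finite-dimensional space, so (15) applies to them uniformly. Since $\mathcal E_A$ is non-negative,

$$
\mathcal E_A(g)\ge2\mathcal E_A(\phi_g,g)-\mathcal E_A(\phi_g)=\mathcal E_{\bar A}(\phi_g)+2\mathcal E_{\bar A}(\phi_g,g-\phi_g)+o(1).
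$$

Combining this with (13) and (14) gives

$$
\mathcal E_{\widetilde W}(g)\ge\mathcal Q(\phi_g)-K\lambda_{M+1}^{-1/2}-o(1).
$$

For large $M$, the linear map $g\mapsto\phi_g$ is injective on the $\ell$-dimensional space considered. The min-max principle then yields

$$
\lambda_\ell(\widetilde W)\ge\nu_\ell\big(1-K/\lambda_{M+1}\big)-K\lambda_{M+1}^{-1/2}-o(1).
$$

Letting $M\to\infty$ completes the proof. ∎
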